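# The exact price of a pivotal null law in testing for variance breaks under smooth changes

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider tests for a variance break at a given date. The smooth part of the variance has a bounded derivative of integer order $\beta$, and the i.i.d. innovations have an unknown law with a bounded moment of order greater than four. The null law of the statistic must lie uniformly within $\eta_n$ of a prescribed law, where $\eta_n\to0$ and $\log(1/\eta_n)=o(n)$. We find the smallest uniformly detectable break with its exact constant, which is given by a convex problem over analytic paths of complex variances. The lower bound covers all tests. When the errors are observed, it is matched by randomized statistics calibrated to the supremum of a Brownian bridge. No fixed number of weighted sums of squared errors, with suitably negligible weights, reaches this boundary. The exponent of the best calibration is asymptotically $\beta$ times the one suggested by the distance between the hypotheses, as $\beta\to\infty$.

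*Keywords:* Unconditional heteroscedasticity; Variance breaks; Nearly similar tests; Exact minimax constant.

## 1 Introduction

The CUSUM of squares tests of Inclán and Tiao (1994) and Sansó *et al.* (2004) take a constant variance as their null hypothesis. Ben Hajria, Khardani and Raïssi (2017) point out that these tests mistake smooth movements of the variance for breaks. They propose to use $[n^\gamma]$ observations around the candidate date, possibly after a polynomial correction. Their objective is a statistic which keeps the usual pivotal null limit and diverges under a break. Their proofs are written for $\gamma<2/3$, and such a window can in general reveal breaks of order $n^{-\gamma/2}$ at best. They regard the low power in their simulations as the price of controlling the level.

The optimality theory for this kind of problem mostly asks that the null rejection probability be *at most* the level. Bibinger *et al.* (2017) obtain the minimax rate for a volatility jump at an unknown date. Brutsche and Riepl (2026) obtain sharp constants for testing constant volatility. For convex hypotheses on a Gaussian mean, one linear statistic is optimal, and its power depends only on the distance between the hypotheses (see Donoho (1994), Goldenshluger *et al.* (2015) and Armstrong and Kolesár (2018)). Some bound on the smooth changes is indispensable (Bertanha and Moreira (2020)).

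A pivotal law asks for more, since the rejection probability must be *close to* the level throughout the null. Wu and Zhou (2019) derive a pivotal limit for a multiscale jump test. Calonico *et al.* (2020) minimize the uniform coverage error within a class of local polynomial Wald intervals. Neither work bounds the power of all accurately calibrated procedures.

Our aim is to compute this price exactly. If the null law has accuracy $\eta_n$, the detection boundary is
$$
L^{\frac1{2\beta+1}}\left(\frac{\Sigma\,\log(1/\eta_n)}{\Lambda_\beta\, n}\right)^{\frac{\beta}{2\beta+1}},
$$
where $L$ bounds the $\beta$th derivative of the variance and $\Sigma$ bounds the variance of the squared errors. The main contribution is the constant $\Lambda_\beta$. It does not come from the usual reduction to a hardest one-dimensional problem. We obtain it from a duality between analytic paths, which give lower bounds, and oscillatory integrals, which give tests.

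Some ingredients are classical. The study of similar tests through the analytic continuation of power functions goes back at least to Linnik (1968). Complex analysis gives minimax bounds in Polyanskiy *et al.* (2017). Bounding a function of many complex variables along analytic discs is the idea behind Poletsky (1991). Our statistic modifies the inversion formula of Gil-Pelaez (1951). No result of Ben Hajria *et al.* (2017) is used. The limit they state for the corrected statistic calls for caution, since estimating a polynomial ordinarily changes the limit of a residual CUSUM (MacNeill (1978)).

Section 2 gives the lower bounds and Section 3 the matching statistic. Section 4 studies the constant. The proofs come last.

We write $I=(-1,1)$, $J=\{s\in\mathbb R:|s|>1\}$ and $1_+$ for the indicator of $(0,\infty)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $[\cdot]$ is the integer part. A Brownian bridge is denoted by $W$ and the standard normal distribution function by $\Phi$. The constant $M>0$ does not depend on $n$ and may change from line to line. Finally,
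$$\lambda(\zeta)=\log\frac{1+\zeta}{1-\zeta}$$
is the branch holomorphic off $\bar J$ and real on $I$. On the upper half-plane, $0<\operatorname{Im}\lambda<\pi$.

## 2 Limits of the tests with a pivotal null law

Consider the errors
$$u_t=g(t/n)\epsilon_t,\qquad t=1,\dots,n,\qquad v=g^2 .$$
Fix a date $r^0\in(0,1)$, an integer $\beta\ge1$, and constants $L,\bar v,\kappa,K>0$ and $\delta>1$. Put $\Sigma=\kappa\bar v^2$. Let $\mathcal H$ be the set of functions $h:\mathbb R\to\mathbb R$ such that $h^{(\beta-1)}$ exists and is 1-Lipschitz. The Lipschitz case is $\beta=1$, and a polynomial correction of order $p$ corresponds to $\beta=p+1$.

**Assumption B1: Smooth variance without a break.**

(i) The $\epsilon_t$ are i.i.d. and centered with unit variance, $\operatorname{Var}(\epsilon_t^2)\le\kappa$ and $E|\epsilon_t|^{4\delta}\le K$.

(ii) $0<v\le\bar v$ on $[0,1]$.

(iii) On $[0,1]$, $v=v_0$ for some $v_0\in L\mathcal H$.

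**Assumption B1′($\Delta$): Smooth variance with a break.** Conditions (i) and (ii) hold, and $v(r)=v_0(r)+D\,1_{\{r>r^0\}}$ with $v_0\in L\mathcal H$ and $|D|\ge\Delta$.

These are uniform versions of the assumptions A1 and A1′ of Ben Hajria *et al.* (2017). Let $F_\kappa$ be the symmetric law under which $\epsilon_t^2$ is gamma distributed with mean 1 and variance $\kappa$. Thus $F_2$ is the standard normal law. We suppose that $K$ is large enough for $F_\kappa$ to satisfy (i). Throughout,
$$\ell_n:=\log(1/\eta_n)\to\infty,\qquad \ell_n=o(n).$$

We now define the constant. For a real function $y\in L^2(J\times\mathbb R)$ and $\zeta\notin\bar J$, set
$$Z_y(\zeta,\tau)=\frac1\pi\int_J\frac{y(s,\tau)}{s-\zeta}\,ds .$$
Call $y$ *admissible* if there is an $h\in\mathcal H$ such that, up to equality almost everywhere,
$$h+1_+-Z_y(x,\cdot)\in\mathcal H\qquad\text{for every }x\in I. \tag{2.1}$$
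The path $\zeta\mapsto h+1_+-Z_y(\zeta,\cdot)$ is then analytic, lies in the null class for $\zeta\in I$, and reaches a unit break at $\zeta=i\infty$. Define
$$\Lambda_\beta=\tfrac14\inf\{\|y\|^2:\ y\text{ admissible}\}. \tag{2.2}$$

A *system* is a finite family $(x_i,f_i)$ with $x_i\in I$ and real $f_i\in C_c^\infty(\mathbb R)$. For a system, put $\psi_i=f_i^{(\beta)}$ and
$$
G=\int_0^\infty\sum_i\psi_i-\Big\|\sum_if_i\Big\|_1-\sum_i\|f_i\|_1,\qquad
V=\int_{-1}^1\Big\|\sum_i\frac{\psi_i}{1-x_i^2\sigma^2}\Big\|^2d\sigma .
$$

**Proposition 1.** *We have $0<\Lambda_\beta\le(\beta+1)/(2\pi)$. The infimum in (2.2) is attained at a unique $y^*$, which is odd in $s$ and has infinite rank as a Hilbert–Schmidt kernel. Moreover*
$$\Lambda_\beta=\sup\left\{\frac{\pi^2G^2}{4V}:\ \text{systems with }G>0\right\}. \tag{2.3}$$

The detection boundary is
$$\Delta_n=L^{\frac1{2\beta+1}}\left(\frac{\Sigma\,\ell_n}{\Lambda_\beta\,n}\right)^{\frac\beta{2\beta+1}} .$$
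A test is a measurable function of the data with values in $[0,1]$.

**Proposition 2.** *Let $0<c<1$ and let the innovations have law $F_\kappa$. There is a sequence of variance functions satisfying **B1′**$(c\Delta_n)$ with the following property. If tests $\varphi_n$ and levels $\alpha_n\in[0,1]$ satisfy*
$$|E\varphi_n-\alpha_n|\le\eta_n\quad\text{for every }v\text{ satisfying }\mathbf{B1},$$
*then $E\varphi_n-\alpha_n\to0$ along that sequence.*

The bound also applies when one observes an autoregression driven by $(u_t)$. Indeed, for fixed coefficients and initial values, the observations are functions of the errors.

Take $\beta=1$. If the null rejection probability converges uniformly to $\alpha$, however slowly, then the worst-case power under **B1′**$(Cn^{-1/3})$ is at most $\alpha+o(1)$ for every $C$. Hence no statistic with a uniformly pivotal limit achieves the sensitivity that $\gamma=2/3$ would suggest.

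For tests built on finitely many linear statistics the bound is strictly larger. Let $s_1\ge s_2\ge\dots$ be the singular values of $y^*$, and set
$$\Lambda_{\beta,k}=\tfrac14\sum_{j\le k}s_j^2,\qquad c_k=(\Lambda_\beta/\Lambda_{\beta,k})^{\beta/(2\beta+1)}.$$
By Proposition 1, $c_k>1$ for every $k$. Write $U=(u_1^2,\dots,u_n^2)'$.

**Proposition 3.** *Fix $k$. Let $\Omega_n$ be deterministic $n\times k$ matrices with orthonormal columns, whose largest squared row norm $\nu_n$ satisfies $\nu_n\ell_n\to0$. For tests which are functions of $\Omega_n'U$, Proposition 2 holds for all $0<c<c_k$.*

This covers, for example, any function of the coefficients of polynomials of fixed degree fitted to the $u_t^2$ on each side of $r^0$, on windows much longer than $\ell_n$.

## 3 A statistic attaining the boundary

In this section the $u_t$ are observed and the constants in **B1** are known. The innovation law is unknown. For $\Delta=c\Delta_n$ we use, here and in the proofs, the notation
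$$q=n(\Delta/L)^{1/\beta},\qquad N=\frac{q\Delta^2}{\Sigma},\qquad \tau_t=\frac{t-[nr^0]-1/2}{q}.$$
Then $\Delta\to0$, $q\to\infty$, $q=o(n)$ and
$$N\Lambda_\beta=c^{2+1/\beta}\ell_n. \tag{3.1}$$

Fix $c>1$. By (2.3) and (3.1), after multiplying the $f_i$ by a common factor, we can choose a system and a number $\Lambda'$, both independent of $n$, such that
$$\ell_n/N<\Lambda'<\pi G/2-V/4. \tag{3.2}$$
Let $\nabla$ be the difference operator with step $1/q$, and define
$$X_i=\frac{q^{\beta-1}}{\Delta}\sum_t\nabla^\beta f_i(\tau_t)\,Y_t,\qquad Y_t=\min(u_t^2,\Delta^{-1/\delta}),\qquad |X|=\max_i|X_i|.$$
These sums use a window of $O(q)$ dates around $nr^0$. Let $\hat\Sigma$ be the empirical variance of $\min(u_t^2,\Delta^{-1/4})$ over the $[q]$ dates just before that window, and let $\hat\rho=\min(1,\hat\Sigma/\Sigma)$. Put
$$w_i(\sigma)=\frac{\sigma}{1-x_i^2\sigma^2},\qquad Q(\sigma)=\int\Big(\sum_iw_i(\sigma)\psi_i(\tau)\Big)^2d\tau,$$
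$$\Theta(\sigma)=\frac1\pi\left[\Big(\Lambda'-\frac{\hat\rho}2Q(\sigma)\Big)\lambda(\sigma)+\frac{\hat\rho}2\int_{-1}^1\frac{Q(s)-Q(\sigma)}{s-\sigma}\,ds\right],$$
$$S_\pm(\sigma)=\sum_iw_i(\sigma)\big(\pm X_i-\|f_i\|_1\big)-\Theta(\sigma),$$
$$\phi_\pm=\frac12+\frac1{2\pi}\int_{-1}^1\frac{\sin(NS_\pm(\sigma))}{\sigma}\,e^{-N^{3/4}\sigma^2/2}\,d\sigma .$$
Each $\phi_\pm$ is close to the indicator of a half-space. The small difference depends on all the $X_i$, and it cancels the null expectation of that indicator to the required order.

Let $a_n=N^{-1/16}$, let $A$ be a sufficiently large constant, and set
$$p_n=\begin{cases}a_n+(1-2a_n)(\phi_++\phi_-)&\text{if }|X|\le A,\\ 1&\text{otherwise.}\end{cases}$$
We shall see that $p_n\in[0,1]$ for large $n$. Given the data, draw $P_n$ uniformly from $(0,a_n)$ with probability $p_n$, and uniformly from $(a_n,1)$ otherwise. The statistic $T_n$ is the $(1-P_n)$-quantile of $\sup_s|W(s)|$.

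**Proposition 4.** *For all large $n$, uniformly under **B1**, the total variation distance between the laws of $T_n$ and $\sup_s|W(s)|$ is at most $\eta_n$.*

**Proposition 5.** *Uniformly under **B1′**$(c\Delta_n)$, $T_n\to\infty$ in probability.*

Since $c>1$ is arbitrary, Propositions 2, 4 and 5 show that $\Delta_n$ is the exact boundary. For $\beta=1$, any sequence of breaks of larger order than $n^{-1/3}$ can be detected with the usual critical values. Accuracy $n^{-b}$ is compatible with breaks of order $(\log n/n)^{1/3}$ for every $b>0$. The statistic serves to establish sharpness, and we make no claim about its small sample behavior.

## 4 The size of the constant

Let $d_\beta$ be the $L^2$ distance from $1_+$ to $2\mathcal H$, that is, the distance between the hypotheses $\mathcal H$ and $\mathcal H+1_+$. In Gaussian white noise of level $N^{-1/2}$, the best test of size at most $\eta$ has worst-case power $\Phi(\sqrt Nd_\beta-\Phi^{-1}(1-\eta))$ (see Armstrong and Kolesár (2018)). Supplementing this test by an independent rejection with probability $\alpha$ gives a level accurate to $\eta$. This obvious device corresponds to the constant $d_\beta^2/2$ in place of $\Lambda_\beta$.

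Keeping only the constraint $x=0$ in (2.1) gives the larger value $\pi^2d_\beta^2/8$, which still depends only on the distance. Neither value is correct.

**Proposition 6.** *For every $\beta\ge1$, $\Lambda_\beta>\pi^2d_\beta^2/8$. As $\beta\to\infty$,*
$$d_\beta^2\to\frac1\pi,\qquad \Lambda_\beta\sim\frac{\beta}{2\pi}.$$

Thus $\Lambda_\beta/(d_\beta^2/2)\sim\beta$, and both values overstate the boundary by a factor of order $\sqrt\beta$. In the Lipschitz case $d_1^2=2\int_0^{1/4}(1/2-2\tau)^2d\tau=1/24$, so that $1.46<\Lambda_1^{-1/3}<2.69$. We do not have a closed form for $\Lambda_\beta$ at a fixed $\beta$.

## Proofs

We use the following facts on the Hardy space $H^2$ of the upper half-plane (Garnett (1981), Chapters II and III).

- For real $y\in L^2(J)$, the function $Z_y$ belongs to $H^2$. Its imaginary boundary values are $y$ on $J$ and $0$ on $I$. Also $\int_{\mathbb R}|Z_y|^2=2\|y\|^2$ and $Z_y(iR)=o(R^{-1/2})$.
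- Every $H^2$ function which is real on $I$ has this form.
- An $H^2$ function is the Poisson integral of its boundary values.
- If $F$ is bounded and holomorphic, or is a constant plus an $H^2$ function, then $\log|F|$ is at most the Poisson integral of its boundary values.

**Proof of Proposition 1.** We first construct an admissible function. For $T\ge0$ let
$$z_T(\zeta)=1-\frac{\cos(T\lambda(\zeta)/\pi)}{\cosh T}.$$
On the upper half-plane this function is bounded and is $O(1/|\zeta|)$ at infinity. On $I$ it is real, with $|1-z_T|\le1/\cosh T$. At $s=\coth(\pi\theta/2)\in J$ its imaginary part is $y_T(s)=\tanh T\,\sin(T\theta)$. Since $|ds/d\theta|\le2/(\pi\theta^2)$, we have $\|y_T\|^2\le2T$.

Let $T(\xi)=(\beta+1)\log^+|\xi|$, and let $y(s,\cdot)$ have Fourier transform $y_{T(\xi)}(s)/(i\xi)$. Then $y$ is real and
$$\|y\|^2\le\frac1{2\pi}\int\frac{2T(\xi)}{\xi^2}\,d\xi=\frac{2(\beta+1)}\pi .$$
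For $x\in I$, the derivative of $1_+-Z_y(x,\cdot)$ has Fourier transform $1-z_{T(\xi)}(x)$, of modulus at most $\min(1,2|\xi|^{-\beta-1})$. The $\beta$th derivative is therefore bounded by $(1/\beta+2)/\pi<1$. Hence $y$ is admissible with $h=0$, and $\Lambda_\beta\le(\beta+1)/(2\pi)$.

Next, associate with a system the kernel $\Psi(s,\tau)=\pi^{-1}\sum_i\psi_i(\tau)/(s-x_i)$. Then $\langle\Psi,y\rangle=\sum_i\langle\psi_i,Z_y(x_i,\cdot)\rangle$. We claim that
$$y\text{ is admissible}\iff\langle\Psi,y\rangle\ge G\ \text{ for every system}. \tag{P.1}$$
The direct implication follows from $|\langle f^{(\beta)},h\rangle|\le\|f\|_1$ for $h\in\mathcal H$.

For the converse, let $j_x$ be the $\beta$th distributional derivative of $1_+-Z_y(x,\cdot)$. Systems with one term give $\|j_x\|_\infty\le2$. The systems $\{(x,f),(x',-f)\}$ give $\|j_x-j_{x'}\|_\infty\le2$. So, for almost every $\tau$, the intervals $[-1,1]$ and $[-1,1]-j_x(\tau)$, with $x\in I$ rational, meet pairwise. The supremum of their left endpoints belongs to all of them. Take it as $h^{(\beta)}(\tau)$. Then (2.1) holds for rational $x$, and for all $x\in I$ by the $L^2$ continuity of $x\mapsto Z_y(x,\cdot)$.

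By (P.1) the admissible set is closed and convex, so it has a unique element $y^*$ of least norm. This element is not zero, because $1_+\notin2\mathcal H$. Replacing $y(s,\tau)$ by $-y(-s,\tau)$ replaces $Z_y(x,\cdot)$ by $Z_y(-x,\cdot)$. By uniqueness, $y^*$ is odd in $s$.

Let $\varrho=\sup\max(G,0)/\|\Psi\|$ over systems with $\Psi\neq0$. By (P.1), $\varrho\le\|y^*\|$, and $G\le\varrho\|\Psi\|$ for every system. Suppose that the ball of radius $\varrho$ contains no admissible function. By weak compactness, finitely many constraints $\langle\Psi_j,y\rangle\ge G_j$ are incompatible on this ball. Separation in finite dimension then gives $t_j\ge0$ with
$$\varrho\Big\|\sum_jt_j\Psi_j\Big\|<\sum_jt_jG_j .$$
Multiply the functions of the $j$th system by $t_j$ and take the union of the systems. The resulting system has kernel $\sum t_j\Psi_j$ and $G\ge\sum t_jG_j$, a contradiction. Thus $\varrho=\|y^*\|$.

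Now replace each $(x_i,f_i)$ by the two terms $(\pm x_i,f_i/2)$. This leaves $G$ unchanged and replaces $\Psi$ by its odd part in $s$, whose norm is no larger. The substitution $\sigma=1/s$ shows that this odd part has squared norm $V/\pi^2$. This proves (2.3).

Finally, suppose that $y^*$ has finite rank. Then all the functions $Z(\zeta)=Z_{y^*}(\zeta,\cdot)$ lie in one finite-dimensional space. Let $\mathcal C$ be the subspace of its elements which have a continuous version. By (2.1), $Z(x)-Z(0)\in\mathcal C$ for $x\in I$. By analytic continuation, $Z(iR)-Z(0)\in\mathcal C$ for $R>0$. Letting $R\to\infty$ gives $Z(0)\in\mathcal C$. This is impossible, since $1_+-Z(0)$ also has a continuous version. $\square$

The following lemma provides a nearly optimal path which can be sampled at the observation dates. Put $\omega(\zeta)=(1-\zeta^2)^{-2/3}$, so that $|\arg\omega|\le2\pi/3$ on the closed upper half-plane.

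**Lemma 1.** *Arbitrarily close to $y^*$ there is an admissible $y$, with a compactly supported $h$ in (2.1), such that $Z=Z_y$ has the following properties. It extends continuously to $\{\operatorname{Im}\zeta\ge0\}\times\{\tau\ne0\}$, it is real for purely imaginary $\zeta$, and*
$$|Z(\zeta,\tau)|\le M\frac{|\omega(\zeta)|}{|\tau|+|\omega(\zeta)|}+M\frac{1_{\{|\tau|\le M\}}}{1+|\zeta|}. \tag{P.2}$$
*At $\zeta=\pm1$ the first fraction is read as 1.*

**Proof of Lemma 1.** Let $0<\varepsilon<1$. For $b>0$ define
$$Z_0(\zeta,\tau)=\frac{\operatorname{sgn}\tau}2\left\{1-\Big(\frac{|\tau|}{|\tau|+b\,\omega(\zeta)}\Big)^\beta\right\}.$$
Since $\big||\tau|+b\omega\big|\ge(|\tau|+b|\omega|)/2$, we have $|Z_0|\le Mb|\omega|/(|\tau|+b|\omega|)$ with $M$ depending only on $\beta$. Thus $Z_0=Z_{y_0}$, where $y_0=\operatorname{Im}Z_0$ on $J$ is odd in $s$ and $\|y_0\|^2\le Mb$.

For $x\in I$ we have $\omega(x)\ge1$. Moreover $1_+-Z_0(x,\cdot)$ is a fixed function, with Lipschitz derivative of order $\beta-1$, evaluated at $\tau/(b\omega(x))$. Taking $b=M\varepsilon^{-1/\beta}$ gives
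$$1_+-Z_0(x,\cdot)\in\varepsilon\mathcal H,\qquad\|y_0\|\le M\varepsilon^{-1/2}.$$
If $h^*$ corresponds to $y^*$ in (2.1), then $y_1=y^*-y_0$ satisfies
$$h^*-Z_{y_1}(x,\cdot)\in(1+\varepsilon)\mathcal H,\qquad x\in I. \tag{P.3}$$

Extend $y_1$ by zero to $|s|\le1$, and put $\tilde y(s,\tau)=y_1(rs,\tau)$ with $r<1$. Then $Z_{\tilde y}(x,\cdot)=Z_{y_1}(rx,\cdot)$, so (P.3) holds for $\tilde y$. It remains true when $\tilde y$ and $h^*$ are both convolved in $\tau$ with a smooth, compactly supported probability density $\varpi$. Choose $r$ and $\varpi$ so that $\|\tilde y*\varpi-y_1\|<\varepsilon$.

If $e$ is supported in $|s|\ge1/r$, the Cauchy–Schwarz inequality gives
$$\sup_{x\in I}\big\|(Z_e(x,\cdot)*\varpi)^{(\beta)}\big\|_\infty\le M_r\|\varpi^{(\beta)}\|\,\|e\|.$$
We may therefore replace $\tilde y$, before convolving, by a close approximation which is odd in $s$, smooth, and compactly supported in $\{|s|>1/r\}\times\mathbb R$. We obtain an odd $y_2\in C_c^\infty(J\times\mathbb R)$ and $h_2=h^**\varpi\in\mathcal H$ with
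$$\|y_2-y_1\|\le\varepsilon,\qquad h_2-Z_{y_2}(x,\cdot)\in(1+2\varepsilon)\mathcal H\quad(x\in I).$$
The function $Z_{y_2}$ is continuous up to the real axis, is $O(1/(1+|\zeta|))$, and vanishes for $|\tau|\ge R$, say.

Beyond $\pm R$, replace $h_2$ by its Taylor polynomial of degree $\beta-1$ at $\pm R$, multiplied by a smooth cutoff of width $R'$. The $\beta$th derivative there is $O(1/R')$. For large $R'$, the function $h_2$ becomes compactly supported and keeps the properties above.

Set $\mu=(1-\varepsilon)/(1+2\varepsilon)$, $y=y_0+\mu y_2$ and $h=\mu h_2$. Then (2.1) and (P.2) hold. Since $y$ is odd in $s$, $Z_y$ is real on the imaginary axis. Lastly,
$$\|y-y^*\|\le3\varepsilon(\|y_0\|+\|y^*\|)+\varepsilon\le M\sqrt\varepsilon.\qquad\square$$

**Proof of Proposition 2.** Take $y$, $h$ and $Z$ from Lemma 1, with
$$c^{2+1/\beta}\|y\|^2<4\Lambda_\beta. \tag{P.4}$$
Let $M_0$ bound $|h|+1+|Z|$, and put
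$$v_t(\zeta)=\bar v-M_0\Delta+\Delta\{h(\tau_t)+1_+(\tau_t)-Z(\zeta,\tau_t)\},$$
with the convention $Z(\infty,\cdot)=0$. Since $\Delta(n/q)^\beta=L$, the variances $v_t(x)$ come from a function satisfying **B1** when $x\in I$ and $n$ is large. The variances $v_t(\infty)$ come from a function satisfying **B1′**$(\Delta)$. This is the announced alternative.

Let $Z^{(n)}(\zeta,\cdot)$ equal $Z(\zeta,\tau_t)$ on the cell of length $1/q$ centered at $\tau_t$, for $1\le t\le n$, and zero elsewhere. Define $y^{(n)}$ likewise. On each cell $|\tau_t|\ge|\tau|/2$, and the bound (P.2) is nonincreasing in $|\tau|$. Integration and dominated convergence give
$$\|Z^{(n)}(\zeta,\cdot)\|^2\le M|1-\zeta^2|^{-2/3},\qquad\|y^{(n)}-y\|\to0. \tag{P.5}$$

Under $F_\kappa$ the signs of the $u_t$ are independent of $U$, and their law does not depend on $v$. Averaging over them, we may suppose that $\varphi_n$ is a function of $U$. The density of $U$ is
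$$\mathsf p_v(U)=\prod_t\frac{U_t^{1/\kappa-1}e^{-U_t/(\kappa v_t)}}{\Gamma(1/\kappa)(\kappa v_t)^{1/\kappa}}.$$
This formula extends holomorphically to $\operatorname{Re}v_t>0$. With $\vartheta_t=\arg v_t$,
$$\int|\mathsf p_v|=\prod_t(\cos\vartheta_t)^{-1/\kappa}\le\exp\Big(\frac1{2\kappa}\sum_t\tan^2\vartheta_t\Big). \tag{P.6}$$
Hence $\Pi(\zeta)=\int(\varphi_n-\alpha_n)\mathsf p_{v(\zeta)}$ is bounded and holomorphic on the upper half-plane, and continuous up to the real axis.

On $I$ we have $|\Pi|\le\eta_n$ by hypothesis. On $J$ we have $\operatorname{Im}v_t(s)=-\Delta y(s,\tau_t)$ and $\operatorname{Re}v_t(s)=\bar v+O(\Delta)$. So (P.6) yields, uniformly in $s\in J$,
$$\log^+|\Pi(s)|\le(1+o(1))\frac N2\|y^{(n)}(s,\cdot)\|^2. \tag{P.7}$$
The Poisson inequality at $iR$, with $R=N^{7/8}$, gives
$$\pi R\log|\Pi(iR)|\le-\frac{2\ell_nR^2}{R^2+1}+\int_J\log^+|\Pi(s)|\,ds. \tag{P.8}$$
By (P.5) and (P.7), the right side is at most $-2\ell_n+N\|y\|^2/2+o(N)$. By (3.1) and (P.4), this is at most $-N/M$ for large $n$. Therefore $\Pi(iR)\to0$.

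The numbers $v_t(iR)$ are real, so they define a probability law. By (P.5), its Kullback–Leibler divergence from the alternative is at most
$$M\sum_t\{v_t(iR)-v_t(\infty)\}^2\le MNR^{-4/3}=MN^{-1/6}.$$
Pinsker's inequality now gives $\Pi(\infty)\to0$, which is the assertion. $\square$

**Proof of Proposition 3.** We keep the preceding notation, but choose $y$ so that
$$c^{2+1/\beta}\big(2\Lambda_{\beta,k}^{1/2}+\|y-y^*\|\big)^2<4\Lambda_\beta. \tag{P.9}$$
Identify the columns of $\Omega_n$ with step functions on the cells, and let $\mathcal P_n$ be the orthogonal projection on their span. We show that, for each fixed $s\in J$,
$$\log^+|\Pi(s)|\le\frac N2\|\mathcal P_ny^{(n)}(s,\cdot)\|^2+o(N). \tag{P.10}$$
In the proof of (P.10), constants may depend on $s$.

Write $v=v(s)$ and, for $\xi\in\mathbb R^k$, $\xi_t=(\Omega_n\xi)_t$. The image of the complex measure $\mathsf p_v$ under $U\mapsto\Omega_n'U$ has a Fourier transform $\chi$ with
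$$|\chi(\xi)|=\prod_t(1+e_t)^{-1/(2\kappa)},\qquad e_t=2\kappa\xi_t\operatorname{Im}v_t+\kappa^2\xi_t^2|v_t|^2 .$$
Note that $\xi_t^2\le\nu_n|\xi|^2$, $\sum\xi_t^2=|\xi|^2$ and $\sum(\operatorname{Im}v_t)^2=O(N)$.

Fix $C>0$. On $|\xi|\le C\sqrt N$ we have $\max|e_t|\to0$ and $\sum|e_t|=O(N)$, uniformly. Consequently
$$\log|\chi(\xi)|=-\xi'\Omega_n'\operatorname{Im}v-\frac\Sigma2|\xi|^2+o(N)\le\frac{|\Omega_n'\operatorname{Im}v|^2}{2\Sigma}+o(N),$$
and the last expression is the right side of (P.10).

For every $\xi$ we have $1+e_t\ge\cos(2\vartheta_t)(1+\mu\xi_t^2)$, with a constant $\mu>0$. Concavity of the logarithm then gives
$$|\chi(\xi)|\le e^{MN}(1+\mu\nu_n|\xi|^2)^{-1/(2\kappa\nu_n)}.$$
Split the last factor into two equal factors. One has a bounded integral over $\mathbb R^k$, since $\nu_n\to0$. On $|\xi|>C\sqrt N$ the other is at most $e^{-\mu C^2N/(8\kappa)}$ for large $n$, since $\nu_nN\to0$. For large $C$, this region contributes at most 1 to $\int|\chi|$. By Fourier inversion, the image measure has a density bounded by the exponential of the right side of (P.10).

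The measure $|\mathsf p_v|$ has mass at most $e^{MN}$. After normalization it is a product of gamma laws with bounded scales. Under that product, each centered coordinate of $\Omega_n'U$ has a bounded exponential moment of some fixed order. So the $|\mathsf p_v|$-mass of the event that $\Omega_n'U$ is farther than $N^2$ from its mean tends to zero. The remaining ball has volume $e^{o(N)}$. This proves (P.10).

By (P.5) and (P.7), $N^{-1}\log^+|\Pi|$ has an integrable majorant on $J$. Dominated convergence and (P.10) give
$$\int_J\log^+|\Pi|\le\frac N2\|\mathcal P_ny^{(n)}\|^2+o(N).$$
A projection of rank $k$ satisfies $\|\mathcal P_ny^*\|^2\le4\Lambda_{\beta,k}$. Thus $\|\mathcal P_ny^{(n)}\|\le2\Lambda_{\beta,k}^{1/2}+\|y-y^*\|+o(1)$. By (P.9), the right side of (P.8) is again at most $-N/M$, and we conclude as before. $\square$

**Proof of Proposition 4.** All estimates are uniform under **B1**. We treat in turn the moments of the $X_i$, the range of $p_n$ and the expectation of $\phi_\pm$.

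Conditions (i) and (ii) give
$$EY_t=v(t/n)+O(\Delta^{2-1/\delta}),\qquad \operatorname{Var}Y_t=v(t/n)^2\operatorname{Var}(\epsilon_1^2)+o(1), \tag{P.11}$$
and the first remainder is $o(\Delta)$. By (iii), $v(t/n)=\Delta h(\tau_t)$ for some $h\in\mathcal H$, and $|\nabla^\beta h|\le q^{-\beta}$. Summation by parts yields
$$|EX_i|\le\|f_i\|_1+o(1). \tag{P.12}$$

The bounds on $v$ and $v^{(\beta)}$ imply a uniform Lipschitz bound for $v$ on $[0,1]$. Thus $\operatorname{Var}Y_t=\rho\Sigma+o(1)$ at all the dates used, where $\rho=v(r^0)^2\operatorname{Var}(\epsilon_1^2)/\Sigma\in[0,1]$. For complex $z=O(\Delta)$ we have $|zY_t|\le M\Delta^{1-1/\delta}\to0$, so that
$$\log Ee^{z(Y_t-EY_t)}=z^2\rho\Sigma/2+o(\Delta^2).$$
We multiply over the $O(q)$ dates of the window and use $q^\beta\nabla^\beta f_i=\psi_i+O(1/q)$. Uniformly over bounded complex vectors $(\xi_i)$, this gives
$$E\exp\Big(N\sum_i\xi_iX_i\Big)=\exp\Big(N\Big[\sum_i\xi_iEX_i+\frac\rho2\int\Big(\sum_i\xi_i\psi_i\Big)^2+o(1)\Big]\Big). \tag{P.13}$$
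In particular $Ee^{N|X|}\le e^{MN}$. Hence, for a large enough constant $A$,
$$E\big[(1+|X|)1_{\{|X|>A\}}\big]=o(\eta_n). \tag{P.14}$$

Apply Hoeffding's inequality, with deviation $\Delta^{1/4}$, to the two empirical moments in $\hat\Sigma$. It shows that $\hat\rho=\rho+o(1)$ outside an event of probability at most $4\exp(-2[q]\Delta^{3/2})$. This probability is $o(\eta_n)$, because $q\Delta^{3/2}/N\to\infty$. Note also that $\hat\rho$ is independent of $X$.

We turn to the range of $p_n$. The function $\Theta$ is holomorphic off $\bar J$, and it is real and odd on $I$. Since $\int_IQ(s)s^{-2}ds=V$,
$$\Theta'(0)=(2\Lambda'+\hat\rho V/2)/\pi>0. \tag{P.15}$$
For $|\sigma|\le1/2$ we have $|S_\pm(\sigma)-S_\pm'(0)\sigma|\le M(1+|X|)|\sigma|^3$. Compare $\phi_\pm$ with the identity
$$\frac12+\frac1{2\pi}\int_{\mathbb R}\frac{\sin(Nz\sigma)}\sigma e^{-N^{3/4}\sigma^2/2}d\sigma=\Phi(N^{5/8}z).$$
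The region $|\sigma|>1/2$ contributes an exponentially small amount to both integrals, and so
$$\big|\phi_\pm-\Phi(N^{5/8}S'_\pm(0))\big|\le M(1+|X|)N^{-1/8}. \tag{P.16}$$
As $S_+'(0)+S_-'(0)<0$, the two values of $\Phi$ sum to at most 1. Since $N^{-1/8}=o(a_n)$, it follows that $p_n\in[0,1]$ for large $n$.

It remains to bound $E\phi_\pm$. Choose $\vartheta\in(0,\pi)$ with $\vartheta\Lambda'/\pi>\ell_n/N$. Let $\Gamma$ be the circular arc from $-1$ to $1$ on which $\operatorname{Im}\lambda=\vartheta$. The $w_i$ are bounded on the lens between $I$ and $\Gamma$. They satisfy $\operatorname{Im}w_i\ge0$ there, because
$$2w_i(\sigma)=\frac\sigma{1-x_i\sigma}+\frac\sigma{1+x_i\sigma}.$$
For $\operatorname{Im}\sigma>0$ we have $\int_I(s-\sigma)^{-1}ds=i\pi-\lambda(\sigma)$, and hence
$$i\Theta(\sigma)-\frac{\hat\rho}2Q(\sigma)=\frac i\pi\left[\Lambda'\lambda(\sigma)+\frac{\hat\rho}2\int_I\frac{Q(s)}{s-\sigma}ds\right].$$
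Since $Q\ge0$ on $I$, we obtain
$$\operatorname{Re}\{i\Theta(\sigma)-\hat\rho Q(\sigma)/2\}\le-\Lambda'\operatorname{Im}\lambda(\sigma)/\pi. \tag{P.17}$$

Define
$$C_\pm(\sigma)=E\big[e^{-iNS_\pm(\sigma)}\,\big|\,\hat\rho\big]\,e^{-N^{3/4}\sigma^2/2}.$$
For each $n$ the $X_i$ are bounded, so $C_\pm$ is holomorphic off $\bar J$. By (P.17) it is bounded on the lens, including near $\pm1$. Also $C_\pm(0)=1$. The oddness of $S_\pm$ and Cauchy's theorem give
$$E[\phi_\pm\mid\hat\rho]=\frac12+\frac i{2\pi}\,\mathrm{p.v.}\!\int_{-1}^1\frac{C_\pm(\sigma)}\sigma d\sigma=\frac i{2\pi}\int_\Gamma\frac{C_\pm(\sigma)}\sigma d\sigma,$$
where the half residue at zero has cancelled the term $1/2$.

Apply (P.13) with $\xi_j=\mp iw_j(\sigma)$. On the event where $\hat\rho=\rho+o(1)$, uniformly on $\Gamma$,
$$\frac{\log|C_\pm|}N\le\sum_j\operatorname{Im}w_j\,\big(\pm EX_j-\|f_j\|_1\big)+\operatorname{Re}\Big(i\Theta-\frac{\hat\rho}2Q\Big)+o(1)\le-\frac{\vartheta\Lambda'}\pi+o(1),$$
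by (P.12) and (P.17). Thus $E[\phi_\pm\mid\hat\rho]=o(\eta_n)$ on that event. On its complement the conditional expectation is bounded, by (P.16). Hence $E\phi_\pm=o(\eta_n)$.

Together with (P.14) and (P.16), this gives $Ep_n-a_n=o(\eta_n)$. The total variation distance between the law of $P_n$ and the uniform law equals $|Ep_n-a_n|$. The quantile transformation does not increase it. $\square$

**Proof of Proposition 5.** By symmetry, suppose that $D\ge\Delta$. The estimates (P.11) still hold, and $\operatorname{Var}X_i=O(1/N)$. Note that $\int_0^\infty\sum_i\psi_i\ge G>0$. Summation by parts, applied to $\sum_if_i$ and $v_0$, gives
$$\sum_i\big(EX_i-\|f_i\|_1\big)\ge\frac D\Delta\Big(\int_0^\infty\sum_i\psi_i+o(1)\Big)-\Big\|\sum_if_i\Big\|_1-\sum_i\|f_i\|_1-o(1)\ge G-o(1).$$
By (P.15) and $\hat\rho\le1$,
$$S_+'(0)\ge G-(2\Lambda'+V/2)/\pi-o_p(1),$$
and the constant on the right is positive by (3.2). We use (P.16) when $|X|\le A$, and $p_n=1$ otherwise. This shows that $p_n\to1$ in probability, uniformly under **B1′**$(\Delta)$. So $P_n<a_n$ with probability tending to one. Since $a_n\to0$, $T_n\to\infty$ in probability. $\square$

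**Proof of Proposition 6.** By (2.1) at $x=0$ and the Cauchy–Schwarz inequality,
$$d_\beta\le\|Z_{y^*}(0,\cdot)\|\le\sqrt2\,\|y^*\|/\pi .$$
The second inequality is strict, because $y^*$ does not have rank one. This proves the first assertion.

We next show that, for real $y\in L^2(J)$ and $0<\varepsilon\le1$,
$$\sup_I|1-Z_y|\le\varepsilon\quad\Longrightarrow\quad\|y\|^2\ge2\log(1/\varepsilon)-4. \tag{P.18}$$
The function $\log|1-Z_y|+\operatorname{Re}Z_y$ is at most $\log\varepsilon+2$ on $I$ and at most $|Z_y|^2/2$ on $J$. At $iR$ it is $O(|Z_y(iR)|^2)=o(1/R)$. Multiply its Poisson inequality by $\pi R$ and let $R\to\infty$. We obtain $0\le2(\log\varepsilon+2)+\|y\|^2$, which is (P.18).

Fix $1<\xi_0<\dots<\xi_m$. Choose real functions $e_1,\dots,e_m$ of unit norm, with smooth Fourier transforms compactly supported in $\{\xi_{j-1}<|\xi|<\xi_j\}$. They are orthonormal. Away from zero, $1_+$ has Fourier transform $1/(i\xi)$. So we can arrange that $\mu_j=\int_0^\infty e_j$ is positive, with $\mu_j^2$ arbitrarily close to $\pi^{-1}\int_{\xi_{j-1}}^{\xi_j}\xi^{-2}d\xi$.

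Write $e_j=f_j^{(\beta)}$ with $f_j$ a Schwartz function. With $M$ independent of $\beta$,
$$\sup_{h\in2\mathcal H}|\langle e_j,h\rangle|\le2\|f_j\|_1\le M(\|\hat f_j\|+\|\hat f_j'\|)\le M\beta\,\xi_{j-1}^{-\beta}. \tag{P.19}$$
By (2.1), the function $y_j(s)=\langle e_j,y^*(s,\cdot)\rangle/\mu_j$ satisfies $\sup_I|1-Z_{y_j}|\le M\beta\xi_{j-1}^{-\beta}$. Bessel's inequality and (P.18) give
$$4\Lambda_\beta\ge\sum_j\mu_j^2\|y_j\|^2\ge2\beta\sum_j\mu_j^2\log\xi_{j-1}-O(\log\beta).$$
Letting $\beta\to\infty$, and then refining and extending the partition, we find
$$\liminf_{\beta\to\infty}\frac{\Lambda_\beta}\beta\ge\frac1{2\pi}\int_1^\infty\frac{\log\xi}{\xi^2}d\xi=\frac1{2\pi}.$$
Proposition 1 supplies the matching upper bound.

In the same way, (P.19) and Bessel's inequality give $\liminf d_\beta^2\ge\sum_j\mu_j^2$, and hence $\liminf d_\beta^2\ge1/\pi$. Conversely, remove the frequencies $|\xi|>1$ from $1_+$. The resulting function has $\beta$th derivative bounded by $1/(\pi\beta)$, and its squared distance from $1_+$ is $1/\pi$. Therefore $d_\beta^2\le1/\pi$. $\square$
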